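# A Sharp Threshold for Misspecification-Proof Local Tolls in Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls for congestion games are usually computed from a model of the resource costs, and their guarantees can fail when the model is wrong. In this work, we determine how much efficiency a local toll mechanism must give up to be immune to such errors. We consider unweighted atomic games in which the total cost of each resource is convex in its load. A toll may use the delays measured on its resource at loads up to the current one. Let $\rho$ bound the price of anarchy (PoA) that local tolls can attain with a perfect model. We give an explicit mechanism that knows only the number $\rho$ and has PoA at most $2\rho-1$ under exact measurements. Its guarantee degrades continuously with measurement error. We then prove that $2\rho-1$ is a sharp threshold for every $\rho>1$. Any local mechanism with a better guarantee on all such costs under a correct model has unbounded PoA when capacities are misestimated by an arbitrarily small fixed percentage. For polynomial costs with non-negative coefficients and a known degree bound, nothing need be given up: a toll proportional to the current delay matches the best local toll designed from a perfect model. Finally, when $\rho$ is also unknown, the best guarantee attainable with tolls and subsidies from exact measurements is $\rho(\log\rho)^{1+o(1)}$.

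## I. Introduction

Users of roads, transit lines and communication networks choose resources without regard for the congestion they cause. The resulting inefficiency is measured by the *price of anarchy* (PoA), the worst ratio of equilibrium system cost to optimal system cost. Tolls can reduce this ratio considerably. For atomic congestion games, Paccagnan, Chandan, Ferguson and Marden [2] found the optimal *local* mechanism, which prices each resource using only that resource's cost function.

This mechanism needs the entire cost function, including its values at loads that may never have been observed. Chiu and Ferguson [1] asked what happens when the function is misspecified. They showed that sufficiently small coefficient errors create no new equilibria in a fixed game. They also gave a linear program (LP) for the worst-case PoA of a given mechanism at a given error level. They left open the design of mechanisms that are provably robust.

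In this work, we solve the design problem for an operator who can meter delays. The toll at load $x$ may use the delays measured on the same resource at loads $1,\dots,x$. Anything the operator believes about higher loads comes from a model that may be arbitrarily wrong. Throughout, the total cost $x\ell(x)$ of a resource with delay $\ell(x)$ is assumed convex. Let $\mathcal C_\rho$ be the class of costs on which local tolls with a perfect model achieve PoA at most $\rho$. Our main result has two parts.

1. **Robustness at $2\rho-1$ (Thm. 1).** An explicit mechanism with non-negative tolls, which uses the number $\rho$ and no model, has PoA at most $2\rho-1$ on $\mathcal C_\rho$. If measurements are accurate only to a factor $\kappa$, the bound is $\kappa(2\kappa^2\rho-1)$.
2. **Fragility below $2\rho-1$ (Thm. 2).** Suppose a local mechanism guarantees a constant smaller than $2\rho-1$ on $\mathcal C_\rho$ when its model is correct. Then its PoA on $\mathcal C_\rho$ is unbounded under any fixed relative error in capacity, even if it also has exact measurements. A local mechanism that ignores measurements always has unbounded PoA under such errors.

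Thus, over $\mathcal C_\rho$, a perfect model exactly halves the excess inefficiency $\mathrm{PoA}-1$, and no part of this gain can be obtained robustly. Two further results complete the picture. For polynomial costs of known maximum degree, a model gives no gain at all (Thm. 3). If $\rho$ is unknown, the guarantee worsens by a factor $\log\rho$, up to $\log\log\rho$ factors (Thm. 4).

Our work belongs to the literature on tolls for atomic congestion games [2]–[5]. The optimal designs there, both local and global, assume exact costs. The marginal-cost toll [6] needs only two measurements. However, it is worse than no toll for the polynomial classes tabulated in [2], and its PoA on $\mathcal C_\rho$ is unbounded (Sec. VII). Charging according to observed delay is an established idea in traffic engineering, for example in $\Delta$-tolling [7]. Our contribution is to identify the optimal worst-case guarantees of metered charges in the atomic setting.

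Our work is also related to incentive design under imperfect information. Tolls for non-atomic games can be learned from repeated equilibrium observations [8], whereas our guarantees need no learning phase. Christodoulou et al. [9] study coordination mechanisms that receive a prediction of demand, and prove that certain guarantees under a correct prediction are incompatible with tolerance to errors. Thm. 2 is in the same spirit, but concerns errors in costs and locates an exact threshold. The fragility studied in [10] is a different notion, namely the indifference of agents at worst-case equilibria.

On a technical level, we build on the LP characterization of the PoA in [2], [11], which refines smoothness arguments [12]. Our mechanism modifies the forward recursion of [2, Thm. 2], and our use of Poisson weights follows Paccagnan and Gairing [5]. The new ingredient is a restart lemma (Lemma 3). It shows that the recursion can be resumed from a multiple of the marginal cost at any load, at the price of doubling $\rho-1$.

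Sec. II presents the model. Secs. III and IV prove the two halves of the threshold. Secs. V and VI treat polynomial costs and unknown $\rho$, and Sec. VII gives numerical examples.

## II. Preliminaries

### A. Games and toll mechanisms

A congestion game has $n$ agents and a finite set $E$ of resources. Agent $i$ selects an action $a_i\in\mathcal A_i\subseteq 2^E$. The load $|a|_e$ is the number of agents using $e$ in the allocation $a$.

Resource $e$ has a true cost $\ell_e:\{1,2,\dots\}\to\mathbb R_{>0}$. For any cost $\ell$ we write $c(x):=x\ell(x)$, with $c(0):=0$. We call $\ell$ *admissible* if $c$ is convex on $\{0,1,\dots\}$, which implies that $\ell$ is non-decreasing. This is the semi-convexity assumption of [5]. **All true costs in this paper are admissible.**

Given tolls $\tau_e$, the perceived cost of resource $e$ is $f_e:=\ell_e+\tau_e$. The agent costs and the system cost are
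$$J_i(a):=\sum_{e\in a_i}f_e(|a|_e),\qquad \mathcal L(a):=\sum_{e\in E}c_e(|a|_e).$$
An allocation is a pure Nash equilibrium if no agent can lower $J_i$ by a unilateral change.

We call $(\ell_e,f_e)$ the *type* of resource $e$. For a set $\Theta$ of types, consider all games, with any number of agents, whose resources have types in $\Theta$. Then $\mathrm{PoA}(\Theta)$ is the least $\beta\in[1,\infty]$ such that $\mathcal L(a)\le\beta\mathcal L(a')$ for every pure Nash equilibrium $a$ and allocation $a'$ of every such game. The PoA of a mechanism on a class of costs is the PoA of the set of types it produces.

For each resource, the operator has a *model* $\tilde\ell$ and a meter that returns the *reading* $\hat\ell(k)$ at load $k$.

**Definition 1.** A *local mechanism* sets the toll of a resource at load $x$ to
$$\tau(x)=T\big(\tilde\ell;\ \hat\ell(1),\dots,\hat\ell(x)\big)\in\mathbb R .$$
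It is *posted* if it ignores the readings, and *metered* if it ignores the model.

The mechanisms of [1], [2] are posted. A metered mechanism uses only what is observed as the resource fills to its current load, so it is unaffected by misspecification.

Readings are *$\kappa$-accurate* if $\ell(k)\le\hat\ell(k)\le\kappa\ell(k)$ for all $k$, and *exact* if $\kappa=1$. The errors may vary arbitrarily across loads and resources. Readings with two-sided relative error $\epsilon<1$ become $\kappa$-accurate, with $\kappa=(1+\epsilon)/(1-\epsilon)$, after division by $1-\epsilon$.

### B. Certificates

**Definition 2.** A function $F:\{1,2,\dots\}\to\mathbb R$ is a *$\beta$-certificate* for $\ell$ if
$$c(x)-xF(x)+yF(x+1)\le\beta c(y)\qquad\text{for all integers }x,y\ge0,\tag{1}$$
where $xF(x):=0$ at $x=0$. We let $\rho(\ell)$ be the infimum of all $\beta$ for which a $\beta$-certificate exists, and set $\mathcal C_\rho:=\{\ell\text{ admissible}:\rho(\ell)\le\rho\}$.

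Taking $y=0$, and then $(x,y)=(0,1)$, gives
$$F(x)\ge\ell(x)>0,\qquad F(1)\le\beta\ell(1).\tag{2}$$
In particular, $\beta\ge1$. The inequalities with $y=1$ bound each $F(x)$ from above, so a diagonal argument shows that the infimum $\rho(\ell)$ is attained when it is finite.

**Lemma 1.** *Let $x>y\ge1$. If $V$ is bounded below and $yV(j+1)\le jV(j)$ for all $j\ge x$, then $V(x)\ge0$.*

*Proof.* If $V(x)<0$, induction gives $V(j)\le(x/y)^{j-x}V(x)$, which tends to $-\infty$. ∎

**Lemma 2.** *Every $\beta$-certificate $F$ for an admissible cost satisfies*
$$c(x)-(x-y)F(x)\le\beta c(y)\qquad(0\le y<x),\tag{3}$$
$$c(x)+(y-x)F(x+1)\le\beta c(y)\qquad(0\le x<y).\tag{4}$$

*Proof.* The case $y=0$ is (2), so let $y\ge1$ and $x\ne y$. Define
$$s:=\frac{c(x)-\beta c(y)}{x-y},\qquad D(j):=\beta c(y)+s(j-y)-c(j),\qquad V:=F-s.$$
By (1), $yV(j+1)\le jV(j)+D(j)$ for all $j\ge 0$. The function $D$ is concave, with $D(y)\ge0$ and $D(x)=0$.

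If $x>y$, then $D(j)\le0$ for $j\ge x$. Lemma 1 gives $F(x)\ge s$, which is (3). If $x<y$, then $D(j)\le0$ for $j\le x$. Induction from $j=0$ gives $V(x+1)\le0$, which is (4). ∎

The next statement is the LP characterization of [2], [11], adapted to an unbounded number of agents. We include a proof for completeness.

**Proposition 1.** *For finite $\beta\ge1$, we have $\mathrm{PoA}(\Theta)\le\beta$ if and only if there is a $\nu>0$ such that $\nu f$ is a $\beta$-certificate for $\ell$ for every $(\ell,f)\in\Theta$. In that case, the bound $\beta$ also holds for coarse correlated equilibria.*

*Proof.* Suppose such a $\nu$ exists, and fix allocations $a,a'$. Consider a resource with load $x$ in $a$, load $y$ in $a'$, and $z$ agents who use it in both. With $F=\nu f$, we claim
$$c(x)-(x-z)F(x)+(y-z)F(x+1)\le\beta c(y).$$
The left side is affine in $z$. The claim holds at $z=0$ by (1). It holds at $z=\min\{x,y\}$ by Lemma 2, or trivially if $x=y$. Summing the claim over resources gives
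$$\mathcal L(a)\le\beta\mathcal L(a')+\nu\sum_i\big[J_i(a)-J_i(a_i',a_{-i})\big].$$
The last sum is non-positive at a Nash equilibrium, and non-positive in expectation at a coarse correlated equilibrium.

Conversely, suppose $\mathrm{PoA}(\Theta)\le\beta$. For a label $t=(\ell,f,x,y)$ with $(\ell,f)\in\Theta$, set
$$A_t:=xf(x)-yf(x+1),\qquad B_t:=c(x)-\beta c(y).$$
Take a finite list of labels, with repetitions allowed, and an $n$ larger than every $x+y$ in the list. Give each agent in $\mathbb Z_n$ two actions. For each label and each $j\in\mathbb Z_n$, create one resource of the label's type. Place it in the first action of agents $j+1,\dots,j+x$ and in the second action of agents $j+x+1,\dots,j+x+y$.

The allocation of first actions is an equilibrium exactly when $\sum_tA_t\le0$. Comparing it with the allocation of second actions shows that
$$\textstyle\sum_tA_t\le0\ \Longrightarrow\ \sum_tB_t\le0 .$$
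Labels with $(x,y)=(1,0)$ have $B_t>0$, and hence $A_t=f(1)>0$. Labels with $(x,y)=(0,1)$ therefore have $A_t<0$.

If $A_t>0>A_{t'}$, use copies of $t$ and $t'$ in a ratio increasing to $-A_{t'}/A_t$. The implication above then gives $B_t/A_t\le B_{t'}/A_{t'}$. Hence $\nu:=\sup\{B_t/A_t:A_t>0\}$ is positive and finite, and $B_t\le\nu A_t$ whenever $A_t\neq0$. If $A_t=0$, the implication gives $B_t\le0$ directly. These inequalities are (1) for $F=\nu f$. ∎

By Prop. 1, the best PoA of a local mechanism with a perfect model on a class of costs is the supremum of $\rho(\ell)$ over the class. It is attained by the tolls $\tau=F-\ell$. This is our benchmark.

We will often sum (1) against Poisson weights. Let $P_K$ be a Poisson variable with integer mean $K\ge1$, and let $p_K(x):=e^{-K}K^x/x!$. Since $Kp_K(x)=(x+1)p_K(x+1)$, every function $V$ satisfies
$$\sum_{x=u}^{w-1}p_K(x)\big[KV(x+1)-xV(x)\big]=w\,p_K(w)V(w)-u\,p_K(u)V(u).\tag{5}$$
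Apply this to (1) with $y=K$, use $F>0$, and let $w\to\infty$. We obtain
$$\sum_{x\ge u}p_K(x)\big[c(x)-\beta c(K)\big]\le u\,p_K(u)F(u)\qquad(u\ge0).\tag{6}$$

## III. Tolls That Need No Cost Model

We now define our mechanism. It has two parameters, an accuracy $\kappa\ge1$ and a level $\sigma\ge1$. Write $\hat c(x):=x\hat\ell(x)$, with $\hat c(0):=0$, and let
$$\mu(x):=\max_{0\le k<x}\frac{\hat c(x)-\kappa\hat c(k)}{x-k}>0 .$$
Under exact readings, $\mu(x)$ is the marginal cost $c(x)-c(x-1)$. For $x=0,1,2,\dots$, set
$$\Phi_\sigma(x+1):=\min\left\{\sigma\mu(x+1),\ \min_{1\le y\le x+1}\frac{\sigma\hat c(y)+\big(x\Phi_\sigma(x)-\hat c(x)\big)^+}{y}\right\},\tag{7}$$
where $(\cdot)^+$ is the positive part and $x\Phi_\sigma(x):=0$ at $x=0$. The toll is
$$\tau(x):=\Phi_\sigma(x)-\hat\ell(x).\tag{8}$$
This mechanism is metered, and it computes $\tau(1),\dots,\tau(x)$ in $O(x^2)$ arithmetic operations.

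**Theorem 1.** *Suppose all true costs lie in $\mathcal C_\rho$, the readings are $\kappa$-accurate, and $\sigma\ge2\kappa^2\rho-1$. Then the tolls (8) are non-negative and have PoA at most $\kappa\sigma$, for both pure Nash and coarse correlated equilibria. In particular, under exact readings, the choice $\sigma=2\rho-1$ gives PoA at most $2\rho-1$.*

The first term in (7) caps the toll, in case $c$ grows only linearly from the current load on. The danger is that $c$ instead rises steeply, and that the capped toll cannot catch up. The following lemma rules this out.

We use the lines $\Lambda_K(y):=\hat c(K)+\mu(K)(y-K)$, which satisfy
$$\Lambda_K(y)\le\kappa c(y)\quad(y\ge K),\qquad\Lambda_K(y)\le\kappa\hat c(y)\le\kappa^2c(y)\quad(y\ge0).\tag{9}$$
Indeed, $\hat c(K)-\kappa\hat c(k)\le\kappa(c(K)-c(k))$, so convexity gives $\mu(K)\le\kappa(c(K)-c(K-1))$. This yields the first bound. The second follows from the first when $y\ge K$, and from the definition of $\mu(K)$ when $y<K$.

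**Lemma 3 (Restart).** *Under the hypotheses of Thm. 1, for each resource and each $K\ge1$ there is a function $S_K$ on $\{K,K+1,\dots\}$ such that $S_K(K)\le\sigma\mu(K)$ and*
$$\hat c(x)-xS_K(x)+yS_K(x+1)\le\sigma\hat c(y)\qquad(x\ge K,\ y\ge0).\tag{10}$$

*Proof.* Increasing $\rho$ if necessary, assume $\sigma=2\kappa^2\rho-1$. Let $F$ be a $\rho$-certificate for the true cost. Abbreviate $\mu:=\mu(K)$ and $\Lambda:=\Lambda_K$, and set
$$\omega:=\rho-\kappa^{-2}\ge0,\qquad\lambda:=\rho+\omega=\sigma/\kappa^2,\qquad v:=\max\{c,\Lambda\}.$$
Then $v(K)=\Lambda(K)=\hat c(K)$, and $v\le\kappa\hat c$ by (9). For $x\ge K$, define
$$h(x):=\omega\,\hat c(K)\,\frac{\Pr[P_K\ge x]}{x\,p_K(x)},\qquad U(x):=F(x)-h(x).$$
The function $h$ is non-negative and satisfies
$$xh(x)-Kh(x+1)=\omega\hat c(K).\tag{11}$$
It is bounded because $\Pr[P_K\ge x]\le e^Kp_K(x)$. Hence $U$ is bounded below.

*Step 1: $U$ starts below $\lambda\mu$.* Let $V:=F-\rho\mu$ and $0\le x<K$. Using (1) with $y=K$, the bound $c(K)\le\Lambda(K)$, and then (9), we get
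$$KV(x+1)-xV(x)\le\rho\Lambda(x)-c(x)\le\omega\Lambda(x)\le\omega\hat c(K).$$
By (5), $Kp_K(K)V(K)\le\omega\hat c(K)\Pr[P_K<K]$. For $0\le j<K$,
$$\frac{p_K(K+j)}{p_K(K-1-j)}=\prod_{i=1}^j\frac{K^2}{K^2-i^2}\ge1,$$
so $\Pr[P_K<K]\le\Pr[P_K\ge K]$. Therefore $V(K)\le h(K)$, which gives $U(K)\le\rho\mu\le\lambda\mu$.

*Step 2: $U$ satisfies the constraints with $y\ge K$.* For $x,y\ge K$, we combine (1), (11) and $h\ge0$ to get
$$c(x)-xU(x)+yU(x+1)\le\rho c(y)+\omega\hat c(K)\le\lambda v(y).\tag{12}$$
The last step uses $\hat c(K)\le\Lambda(y)\le v(y)$.

*Step 3: A truncation satisfies all constraints.* Let $W:=\max\{U,\lambda\mu\}$. We claim that
$$c(x)-xW(x)+yW(x+1)\le\lambda v(y)\qquad(x\ge K,\ y\ge0).\tag{13}$$

Suppose first that $U(x+1)\ge\lambda\mu$. For $y\ge K$, (13) follows from (12) and $W(x)\ge U(x)$. For $y<K$, start from (13) at $y=K$ and subtract $(K-y)W(x+1)\ge(K-y)\lambda\mu$. This bounds the left side by $\lambda\Lambda(y)\le\lambda v(y)$.

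Suppose next that $U(x+1)<\lambda\mu$. We show that $c(x)\le\lambda\Lambda(x)$. The function $D:=\lambda\Lambda-c$ is concave, and $D(K)\ge0$. If $D(x)<0$, then $D(j)<0$ for all $j\ge x$. By (12) with $y=K$, the function $V':=U-\lambda\mu$ would then satisfy
$$KV'(j+1)-jV'(j)\le D(j)<0\qquad(j\ge x+1).$$
Lemma 1 would give $V'(x+1)\ge0$, a contradiction. Thus $c(x)\le\lambda\Lambda(x)$. Since $W(x)\ge\lambda\mu=W(x+1)$, the left side of (13) is at most
$$\lambda\Lambda(x)+\lambda\mu(y-x)=\lambda\Lambda(y)\le\lambda v(y).$$

Finally, set $S_K:=\kappa W$. By Step 1, $S_K(K)=\kappa\lambda\mu\le\sigma\mu$. Multiplying (13) by $\kappa$, and using $\hat c\le\kappa c$ and $v\le\kappa\hat c$, gives (10). ∎

*Proof of Theorem 1.* Fix a resource and write $\Phi:=\Phi_\sigma$. We show by induction that for each $x\ge1$ there is a $K\le x$ with $\Phi(x)\ge S_K(x)$. By (10) with $y=0$, this property implies
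$$x\Phi(x)\ge\hat c(x).\tag{14}$$

For $x=1$, we have $\Phi(1)=\sigma\mu(1)\ge S_1(1)$. Now suppose $\Phi(x)\ge S_K(x)$. If $\Phi(x+1)=\sigma\mu(x+1)$, then $\Phi(x+1)\ge S_{x+1}(x+1)$. Otherwise, for some $y\ge1$,
$$y\Phi(x+1)=\sigma\hat c(y)+x\Phi(x)-\hat c(x)\ge\sigma\hat c(y)+xS_K(x)-\hat c(x)\ge yS_K(x+1).$$
This completes the induction. So (14) holds for all $x$, and the tolls are non-negative.

We next show that
$$\hat c(x)-x\Phi(x)+y\Phi(x+1)\le\kappa\sigma c(y)\qquad(x,y\ge0).\tag{15}$$
For $y\le x+1$, the left side is at most $\sigma\hat c(y)\le\kappa\sigma c(y)$, by (7) and (14). For $y>x+1$, use the bound $\sigma\hat c(x+1)$ at $y=x+1$ together with $\Phi(x+1)\le\sigma\mu(x+1)$. The left side is then at most $\sigma\Lambda_{x+1}(y)$, and (9) applies.

The perceived cost $f=\ell+\Phi-\hat\ell$ satisfies $f\le\Phi$ and $c(x)-xf(x)=\hat c(x)-x\Phi(x)$. By (15), $f$ is a $\kappa\sigma$-certificate for $\ell$. Prop. 1, with $\nu=1$, finishes the proof. ∎

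The theorem also helps an operator who has no meters, as in [1]. The model then needs to be accurate only up to the loads that actually occur, plus one.

**Corollary 1.** *Let all true costs lie in $\mathcal C_\rho$, and let $\sigma=2\kappa^2\rho-1$. Post the tolls obtained from (7)–(8) by using positive models $\tilde\ell_e$ in place of the readings. Let $a$ be a pure Nash equilibrium such that $\ell_e(k)\le\tilde\ell_e(k)\le\kappa\ell_e(k)$ for all $e$ and all $k\le|a|_e+1$. Then $\mathcal L(a)\le\kappa\sigma\min_{a'}\mathcal L(a')$, however wrong the models are at higher loads.*

*Proof.* Replace $\tilde\ell_e(k)$ by $\ell_e(k)$ for $k>|a|_e+1$. This changes no toll at a load up to $|a|_e+1$, so $a$ remains an equilibrium. The modified models are $\kappa$-accurate readings, and Thm. 1 applies. ∎

## IV. Fragility Below the Threshold

Whereas Sec. III discarded the model, we now allow a mechanism to combine a model with exact readings in any way. We consider the *overflow costs*
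$$\ell_{K,H}(x):=1+H\,\frac{(x-K)^+}{x},\qquad c_{K,H}(x)=x+H(x-K)^+ .$$
Such a resource serves $K$ users in unit time, and each user beyond this capacity adds a delay $H\ge0$ to the total. Let $\bar p_K:=p_K(K)$. We use the standard facts
$$\mathbb E(P_K-K)^+=K\bar p_K,\qquad \bar p_{K+1}<\bar p_K,\qquad\bar p_K\sim(2\pi K)^{-1/2},\qquad\Pr[P_K\ge K]\to\tfrac12 .$$

**Lemma 4.** *We have $\rho(\ell_{K,H})=1+H\bar p_K$.*

*Proof.* Let $r:=1+H\bar p_K$. Inequality (6) with $u=0$ gives $\rho(\ell_{K,H})\ge r$.

For the converse, define $g$ by $Kg(x+1)-xg(x)=K\bar p_K-(x-K)^+$ for $x\ge0$. By (5),
$$g(x)=K\bar p_K\frac{\Pr[P_K<x]}{x\,p_K(x)}\quad(1\le x\le K),\qquad g(x)=1-K\bar p_K\frac{\Pr[P_K\ge x]}{x\,p_K(x)}\quad(x\ge K).$$
The first fraction equals $K^{-1}\sum_{i=0}^{x-1}(x-1)\cdots(x-i)/K^i$, which increases in $x$. The second equals $\sum_{i\ge0}K^i/(x(x+1)\cdots(x+i))$, which decreases in $x$. Hence $\bar p_K=g(1)\le g(x)\le1$ for all $x$.

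The function $F:=1+Hg$ satisfies (1) with equality when $\beta=r$ and $y=K$. Moreover, $F(x+1)$ lies between $r$ and $r(1+H)$, which are the two slopes of $r\,c_{K,H}$. So $y=K$ maximizes $yF(x+1)-r\,c_{K,H}(y)$, and $F$ is an $r$-certificate. ∎

Fix $\rho>1$ and $\delta>0$. For each $K$, define
$$H:=\frac{\rho-1}{\bar p_K},\qquad K':=\lfloor(1+\delta)K\rfloor,\qquad\ell:=\ell_{K,H},\qquad\ell':=\ell_{K',H}.$$
By Lemma 4, both costs lie in $\mathcal C_\rho$. They differ only by a relative change of at most $\delta$ in capacity.

Give a local mechanism the model $\ell$ and exact readings. Let $f$ be the perceived cost when the true cost is $\ell$, and $f'$ the perceived cost when the true cost is $\ell'$.

**Theorem 2.** *The following statements hold for every local mechanism, with subsidies allowed.*

*(a) If $\mathrm{PoA}(\{(\ell,f)\})\le\alpha<\infty$, then*
$$\mathrm{PoA}(\{(\ell',f')\})\ge\frac{\delta}{1+\delta}\cdot\frac{\rho-1-(\alpha-1)\Pr[P_K\ge K]}{\alpha\,\bar p_K}.\tag{16}$$
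*For fixed $\alpha<2\rho-1$, the right side is $\Omega(\sqrt K)$ as $K\to\infty$.*

*(b) If the mechanism is posted, then $\mathrm{PoA}(\{(\ell,f),(\ell',f')\})=\Omega(K^{1/4})$.*

*The implied constants depend only on $\rho$, $\delta$ and, in (a), $\alpha$.*

*Proof.* (a) By Prop. 1, some positive multiple $F$ of $f$ is an $\alpha$-certificate for $\ell$. Inequality (6) with $u=K$ gives
$$K\bar p_KF(K)\ge HK\bar p_K-(\alpha-1)K\Pr[P_K\ge K].$$
Since $F>0$ and $F(1)\le\alpha$ by (2),
$$\frac{f(K)}{f(1)}\ge\frac{\rho-1-(\alpha-1)\Pr[P_K\ge K]}{\alpha\,\bar p_K}.\tag{17}$$

Now suppose $\mathrm{PoA}(\{(\ell',f')\})=\beta<\infty$. Then some positive multiple $F'$ of $f'$ is a $\beta$-certificate for $\ell'$. By (2), $F'(1)\ge1$. By (4) with $(x,y)=(K-1,K')$, we have $(K'-K+1)F'(K)\le\beta K'$. Hence
$$\frac{f'(K)}{f'(1)}\le\beta\,\frac{1+\delta}{\delta}.\tag{18}$$
The costs $\ell$ and $\ell'$ agree at loads $1,\dots,K$, and the model is the same in both cases. So $f$ and $f'$ agree at these loads, and (17) and (18) give (16). The numerator in (16) tends to $(2\rho-1-\alpha)/2$, which proves the asymptotic claim.

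(b) Suppose the PoA is $\beta<\infty$, and let $\tau$ be the posted toll. By Prop. 1, there is a single $\nu>0$ such that $F=\nu(\ell+\tau)$ and $F'=\nu(\ell'+\tau)$ are $\beta$-certificates for $\ell$ and $\ell'$, respectively. With $\Delta:=K'-K$,
$$F(K+u)-F'(K+u)=\frac{\nu Hu}{K+u}\qquad(0\le u\le\Delta).\tag{19}$$
Letting $y\to\infty$ in (1) gives $F\le\beta(1+H)$. Since $F'>0$, $H=\Theta(\sqrt K)$ and $\Delta=\Theta(K)$, equation (19) at $u=\Delta$ gives $\nu=O(\beta)$.

Now take $u:=\lceil K^{3/4}\rceil$, which is at most $\Delta/2$ for large $K$. Apply (3) to $F$ with $(x,y)=(K+u,K)$, and (4) to $F'$ with $(x,y)=(K+u-1,K')$. This yields
$$F(K+u)\ge H-\frac{\beta K}{u},\qquad F'(K+u)\le\frac{2\beta K'}{\Delta}.$$
Substituting into (19), we obtain
$$H\le\frac{\beta K}{u}+\frac{2\beta K'}{\Delta}+\frac{\nu Hu}{K}=O(\beta K^{1/4}).$$
Thus $\beta=\Omega(K^{1/4})$. ∎

**Corollary 2.** *For every $\rho\ge1$, the least PoA on $\mathcal C_\rho$ of a metered mechanism with exact readings is exactly $2\rho-1$.*

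*Proof.* Thm. 1 gives the upper bound, which settles the case $\rho=1$. For $\rho>1$, a metered mechanism with PoA $\alpha<2\rho-1$ on $\mathcal C_\rho$ would have PoA at most $\alpha$ on both $\ell$ and $\ell'$, for every $K$. This contradicts (16) for large $K$. ∎

The proofs explain the factor of two. An operator who knows the capacity can begin raising the toll about $\sqrt K$ users before it is reached. A metered toll can begin only at the capacity, so it works with half of the Poisson mass in (6). Any improvement requires a large toll on a resource that shows no congestion yet, and that toll is very costly if the capacity lies a little further away.

## V. Polynomial Costs: No Loss from a Single Reading

For polynomial costs, the main example in [1], [2], the factor of two disappears and the current delay is the only reading needed.

Fix an integer $d\ge1$. Let $\mathcal P_d$ be the class of admissible costs for which $\ell(x)/x^d$ is non-increasing. It contains every non-zero polynomial of degree at most $d$ with non-negative coefficients. Let $\rho_d:=\rho(x\mapsto x^d)$, which is finite because the untolled PoA is finite [13].

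**Theorem 3.** *There is a function $\varphi_d:\{1,2,\dots\}\to[1,\rho_d]$, depending only on $d$, such that the toll*
$$\tau(x)=(\varphi_d(x)-1)\,\hat\ell(x)\tag{20}$$
*has PoA exactly $\rho_d$ on $\mathcal P_d$ under exact readings. No local mechanism does better, even with a perfect model. If instead $\hat\ell_e=s_e\ell_e$ for unknown constants $s_e\in[1,\kappa]$, the PoA of (20) is at most $\kappa\rho_d$.*

*Proof.* The lower bound follows from Prop. 1, since $x^d\in\mathcal P_d$. For the upper bound, we first find a $\rho_d$-certificate for $x^d$ that is bounded by $\rho_dx^d$.

Let $M_k:=\mathbb E[P_1^k]$. By (6) with $K=1$ and $u=0$, we have $\rho_d\ge M_{d+1}$. Moments are log-convex, and $(M_2,M_3,M_4)=(2,5,15)$, so $M_{d+1}\ge5\cdot3^{d-2}$ for $d\ge2$. Put $r:=(1+\frac1{d+2})^d$. Then $r^{d+1}=16/9$ for $d=1$, and $r^{d+1}\le e^{d-1/2}\le5\cdot3^{d-2}$ for $d\ge2$. Hence
$$\rho_d\ge\max\{d+1,\ r^{d+1}\}.$$

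Let $Q(x):=(d+1)x^d$. For $x\ge d+2$ and $y\ge0$, the AM–GM inequality gives
$$x^{d+1}-xQ(x)+yQ(x+1)\le(d+1)(ry)x^d-d\,x^{d+1}\le(ry)^{d+1}\le\rho_d\,y^{d+1}.$$

Let $F$ be a $\rho_d$-certificate for $x^d$. Define $F^\star(x):=F(x)$ for $x\le d+1$, and $F^\star(x):=\min\{F(x),Q(x)\}$ for $x\ge d+2$. Then $F^\star$ is also a $\rho_d$-certificate. To check (1) at $x$, use the inequality for whichever of $F$ and $Q$ defines $F^\star(x)$, since that function is at least $F^\star$ at $x+1$. At $x=0$, use $F$.

The constraints with $y=1$ give $F(x+1)\le\rho_d+xF(x)$, and hence $F(x)\le\rho_d\,x!$. For $x\le d+1$ we have $x!\le x^{x-1}\le x^d$. For larger $x$ we have $Q(x)\le\rho_dx^d$. Together with (2), this shows that $\varphi_d(x):=F^\star(x)/x^d$ lies in $[1,\rho_d]$.

Now let $\ell\in\mathcal P_d$. We check (1) for the function $\varphi_d\ell$, with $\beta=\rho_d$. The case $x=y=0$ is trivial.

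- If $y\ge x+1$, then $c(x)-x\varphi_d(x)\ell(x)\le0$ and $y\varphi_d(x+1)\ell(x+1)\le\rho_d\,c(y)$.
- If $y\le x$ and $x\ge1$, let $\gamma:=\ell(x)/x^d$. Then $\ell(x+1)\le\gamma(x+1)^d$ and $c(y)\ge\gamma y^{d+1}$. So the inequality follows from that for $F^\star$, multiplied by $\gamma$.

Finally, let $\hat\ell=s\ell$ with $s\in[1,\kappa]$. The perceived cost $f$ satisfies $f\le s\varphi_d\ell$ and $c(x)-xf(x)=s\,[c(x)-x\varphi_d(x)\ell(x)]$. Thus $f$ is an $s\rho_d$-certificate, and Prop. 1 gives both upper bounds. ∎

In particular, the coefficient errors studied in [1] have no effect on the toll (20), whatever their size.

## VI. Tolls for an Unknown Cost Class

Thm. 1 uses one piece of prior knowledge about the costs, the number $\rho$. We now determine, up to $\log\log\rho$ factors, the price of giving up this knowledge as well.

**Theorem 4.** *Assume exact readings, and allow subsidies.*

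*(a) There is a single metered mechanism whose PoA on $\mathcal C_\rho$ is $O(\rho\log\rho\,(\log\log\rho)^2)$ as $\rho\to\infty$.*

*(b) Every metered mechanism has PoA greater than $\frac1{24}\rho\log_2\rho$ on $\mathcal C_\rho$ for arbitrarily large values of $\rho$.*

*Proof.* (a) We use the standard device of mixing over geometrically spaced guesses. Choose weights $w_k$ proportional to $1/(k\log^2(k+1))$, with $\sum_{k\ge1}w_k=1$. Set the toll so that the perceived cost is
$$f:=\sum_{k\ge1}w_k2^{-k}\Phi_{2^k}.$$
The series converges because $0<\Phi_\sigma\le\sigma\mu$.

For every $\sigma$, the recursion (7) gives
$$-x\Phi_\sigma(x)+y\Phi_\sigma(x+1)\le\sigma c(y)\qquad(x,y\ge0).$$
This is immediate for $y\le x+1$. It extends to larger $y$ by the cap in (7) and convexity. If $\ell\in\mathcal C_\rho$ and $k=\lceil\log_2(2\rho)\rceil$, then $\Phi_{2^k}$ satisfies the stronger inequality (15). Summing over all guesses gives
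$$w_k2^{-k}c(x)-xf(x)+yf(x+1)\le c(y).$$
Prop. 1, with $\nu=\beta=2^k/w_k$, proves the claim.

(b) For $N\ge3$, let $\ell_N$ be the admissible cost given by
$$c_N(x)=4^x\quad(1\le x\le N),\qquad c_N(N+i)=4^N(1+3i/4)\quad(i\ge1).$$
We first show that $\rho(\ell_N)\le r_N:=3\cdot2^N/N$. Let $F(x):=\sum_{i\ge0}2^{-i}\ell_N(x+i)$. Since $F(x)=\ell_N(x)+F(x+1)/2$, the left side of (1) equals $(y-x/2)F(x+1)$.

Induction from $N=3$ gives $\sum_{j=1}^N2^j/j\le r_N$. Also,
$$\sum_{j>N}2^{-j}\ell_N(j)\le\frac{2^N}{N}\sum_{i\ge1}(1+i)2^{-i}=r_N .$$
Hence $F(x)\le2^x\sum_{j\ge1}2^{-j}\ell_N(j)\le2^{x+1}r_N$.

Let $y\le N$ and $t:=2y-x$. If $t\le0$, then (1) is trivial. If $t\ge1$, then
$$(y-x/2)F(x+1)\le2t\,2^{-t}\,r_N4^y\le r_N\,c_N(y).$$
The inequality extends from $y=N$ to $y>N$, because $F$ is at most twice the final slope of $c_N$ and $r_N\ge2$. Thus $\ell_N\in\mathcal C_{r_N}$.

Now fix a metered mechanism. Its perceived cost at load $x$ is the same for all $\ell_N$ with $N\ge x$, and we call it $f(x)$. Suppose that its PoA on the single cost $\ell_N$ is at most $2^N/8$ for all large $N$. Then $f>0$, by Prop. 1 and (2).

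For large $x$, take $N=x+1$, and let $\nu$ be the multiplier given by Prop. 1. By (2), $\nu f(1)\le2^x$. By (1) with $y=\lceil x/2\rceil$,
$$\nu\Big(xf(x)-\frac x2f(x+1)\Big)\ge4^x-\frac{2^{x+1}}8\cdot2^{x+1}=\frac{4^x}2 .$$
Combining these two bounds gives
$$\frac{f(x)}{2^x}-\frac{f(x+1)}{2^{x+1}}\ge\frac{f(1)}{2x}$$
for all large $x$. The harmonic series diverges, so this contradicts $f>0$. Hence, for infinitely many $N$, the PoA on $\mathcal C_{r_N}$ exceeds $2^N/8\ge\frac1{24}r_N\log_2r_N$. ∎

## VII. Numerical Examples

### A. Polynomial costs

Table I compares three mechanisms that need no cost coefficients. Its entries are taken from [2, Table 1]. The last column is the optimal local value reported there for a perfect model, which the toll (20) attains by Thm. 3.

**Table I.** PoA for polynomial costs of degree at most $d$, under exact readings.

| $d$ | No toll | Marginal-cost toll | Toll (20) |
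|---|---|---|---|
| 1 | 2.50 | 3.00 | 2.012 |
| 2 | 9.58 | 13.00 | 5.101 |
| 3 | 41.54 | 57.36 | 15.551 |
| 4 | 267.64 | 391.00 | 55.452 |

For $d=1$, the pointwise largest $\rho_1$-certificate begins with the values $\rho_1$, $2\rho_1-1$, $5\rho_1-6$ and $16\rho_1-27$. The corresponding toll (20) charges about $1.01$, $0.51$, $0.35$ and $0.30$ per unit of experienced delay at loads $1$, $2$, $3$ and $4$.

### B. Overflow costs

Take $\rho=2$, $\delta=0.1$ and $K=10^6$ in Sec. IV, so that $H\approx2506.6$. By (16), every local mechanism that attains PoA $2$ under the correct model has PoA above $56$ when the true capacity is 10% larger. The metered toll (8), with exact readings and $\sigma=3$, has PoA at most $3$ in both cases.

The marginal-cost toll has perceived cost $f(x)=c(x)-c(x-1)$, and it performs poorly here. In Prop. 1, inequality (2) forces $\nu\ge1$, and then (1) with $x=y=K$ gives a PoA of at least $1+H$.

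## VIII. Conclusion and Future Work

We studied local tolls for atomic congestion games with admissible costs, when delays can be metered but the cost model cannot be trusted. Over the costs for which a perfect model permits PoA $\rho$, the value $2\rho-1$ is attainable with no model. Every better guarantee is destroyed, in the worst case, by an arbitrarily small relative error in capacity. For polynomial costs of known maximum degree, a single reading recovers the perfect-model optimum.

Three questions remain open. The first is whether the threshold persists for mechanisms that also know the agents' action sets. The second is the optimal dependence on $\kappa$ in Thm. 1. The third is whether the $\log\log\rho$ factors in Thm. 4 can be removed.

## References

[1] C.-Y. Chiu and B. L. Ferguson, "Robustness of incentive mechanisms against system misspecification in congestion games," arXiv:2505.11791, 2025.

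[2] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," *ACM Trans. Econ. Comput.*, vol. 9, no. 3, 2021.

[3] I. Caragiannis, C. Kaklamanis, and P. Kanellopoulos, "Taxes for linear atomic congestion games," *ACM Trans. Algorithms*, vol. 7, no. 1, 2010.

[4] V. Bilò and C. Vinci, "Dynamic taxes for polynomial congestion games," in *Proc. ACM Conf. Economics and Computation*, 2016, pp. 839–856.

[5] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," in *Proc. ACM Conf. Economics and Computation*, 2021. Full version: arXiv:2105.07480.

[6] R. Meir and D. C. Parkes, "When are marginal congestion tolls optimal?" in *ATT@IJCAI*, 2016.

[7] G. Sharon, M. W. Levin, J. P. Hanna, T. Rambha, S. D. Boyles, and P. Stone, "Network-wide adaptive tolling for connected and automated vehicles," *Transportation Research Part C*, vol. 84, pp. 142–157, 2017.

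[8] Q. Cui, M. Fazel, and S. S. Du, "Learning optimal tax design in nonatomic congestion games," arXiv:2402.07437, 2024.

[9] G. Christodoulou, V. Christoforidis, A. Sgouritsa, and I. Vlachos, "Learning-augmented coordination mechanisms," arXiv:2610.36508, 2026.

[10] C. Hill, B. Collins, and P. N. Brown, "On the fragility of worst-case Nash equilibria in atomic congestion games," arXiv:2609.12220, 2026.

[11] D. Paccagnan, R. Chandan, and J. R. Marden, "Utility design for distributed resource allocation—Part I: Characterizing and optimizing the exact price of anarchy," *IEEE Trans. Automatic Control*, vol. 65, no. 11, pp. 4616–4631, 2020.

[12] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, no. 5, 2015.

[13] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann, "Exact price of anarchy for polynomial congestion games," *SIAM J. Comput.*, vol. 40, no. 5, pp. 1211–1233, 2011.
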